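\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\Emin}{\underline{\mathcal{E}}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[A Short Convergence Proof for Particle Swarm Optimization]{On the Convergence of Particle Swarm Optimization Methods:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Huang, Qiu and Riedl that mean-field particle swarm optimization with memory, started from well-prepared data, reaches consensus exponentially fast near a global minimizer.
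The proof has two steps.
First, the Gibbs weight is globally Lipschitz continuous, so the consensus point differs from the ordinary mean only by a term of the order of the variance.
Second, as long as this difference is small, a plain sum of three mean-square distances decays exponentially.
The Gibbs mass of the swarm is never differentiated in time, and the same argument covers the dynamics without memory.
In both cases we obtain the theorem under its original hypotheses.
With memory, the resulting rate is at least fifteen times the known one and does not degenerate for small inertia.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\noindent
A swarm of simple agents that share what they have seen can search a landscape without ever computing a slope.
Particle swarm optimization (PSO), due to Kennedy and Eberhart~\cite{KE}, uses this principle to look for a global minimizer $x^*$ of a possibly nonconvex objective $\TE:\RR^d\to\RR$, whose minimal value we call $\Emin$.
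Every agent is accelerated towards the best point it remembers and towards the best point known to the swarm.

Grassi and Pareschi~\cite{GP} recast the method as a system of stochastic differential equations.
In the limit of many agents, the position $X$, the personal best $Y$ and the velocity $V$ of a typical agent obey
\begin{subequations}\label{eq:PSO}
\begin{align}
 dX_t&=V_t\,dt,\\
 dY_t&=\kappa S_t\,(X_t-Y_t)\,dt,\label{eq:PSO_Y}\\
 m\,dV_t&=-\gamma V_t\,dt+\lambda_1(Y_t-X_t)\,dt+\lambda_2(c_t-X_t)\,dt\notag\\
 &\qquad+\sigma_1D(Y_t-X_t)\,dB^1_t+\sigma_2D(c_t-X_t)\,dB^2_t.
\end{align}
\end{subequations}
Here $B^1,B^2$ are independent Brownian motions in $\RR^d$, $D(x)=\operatorname{diag}(x)$, and
\[
 S_t=1+\theta+\tanh\big(\beta(\TE(Y_t)-\TE(X_t))\big).
\]
The consensus point $c_t$ is a Gibbs average of the personal bests,
\begin{equation}\label{eq:consensus}
 c_t:=\frac{\EE[\omega(Y_t)Y_t]}{Z_t},\qquad Z_t:=\EE[\omega(Y_t)]\in(0,1],\qquad \omega(y):=e^{-\alpha(\TE(y)-\Emin)},
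\end{equation}
and we refer to $Z_t$ as the Gibbs mass.
The parameters satisfy $\alpha,\gamma,m,\kappa,\lambda_1,\lambda_2>0$ and $\beta,\sigma_1,\sigma_2\geq0$.
The regularization $\theta\geq0$ is meant to be small.
We allow any $\theta\in[0,2]$, so that
\begin{equation}\label{eq:S}
 \theta\leq S_t\leq4,
\end{equation}
a bound which is also used in~\cite{HQR}.
PSO \emph{without memory} is the system in which \eqref{eq:PSO_Y} is replaced by $Y_t=X_t$.

\subsection{Contribution}
The main theorem of Huang, Qiu and Riedl \cite[Theorem~3.3]{HQR} states that well-prepared solutions of~\eqref{eq:PSO} concentrate exponentially fast at a point $\tx$ whose objective value is nearly minimal.
Their proof merges four differential inequalities into one for a five-term functional $\CH$, with coefficients depending on $1/Z_t$.
It then bounds $Z_t$ from below by differentiating it, which calls for a growth estimate on $\EE|\nabla\TE(X_t)|^2$ and a Young inequality with time-dependent weights.
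The companion result without memory \cite[Theorem~2.5]{HQR} rests on a different argument, a second-order differential inequality for $Z_t^2$.

We replace these arguments by two observations.
The first is that $\omega$ is globally Lipschitz.
Hence $c_t-\EE Y_t$ is quadratically small in the width of the swarm, and $Z_t$ cannot change much unless the swarm travels.
This gives a consensus criterion, Lemma~\ref{lem:criterion}, which makes no reference to the equations of motion.
The second is that friction drops out of the equation for $U=X+(m/\gamma)V$.
The mean-square distances from $U$ to $\EE U$, to $X$ and to $Y$, added with equal weights, then satisfy the criterion by a single It\^o computation, Lemma~\ref{lem:decay_memory}.
What remains is to check that the hypotheses of~\cite{HQR} imply those of the two lemmas.

Nothing is taken from~\cite{HQR} except the statements to be proved, and no tools beyond It\^o's formula and Gr\"onwall's inequality are needed.
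The argument also gives more.
The rate is $4\lambda_2/(3\gamma)$, the conditions it really needs on the parameters involve neither $\alpha$ nor $\TE$ nor the initial law, and it needs no condition on $\nabla\TE(X_0)$; see Remark~\ref{rem:more}.

\subsection{Prior Arts}
Proving decay of the variance while keeping the Gibbs mass bounded from below is the strategy of Carrillo, Choi, Totzeck and Tse~\cite{CCTT} for consensus-based optimization (CBO), the first-order method introduced in~\cite{PTTM}.
It was carried over to PSO in~\cite{HQR}, and we keep this outline, including the continuation in time.
We know of no other proof of the theorem with memory.
Hoffmann, Kim and Teegavarapu~\cite{HKT} take it as given, study its hypotheses when drift and noise are coupled, and point out its local character.
Borghi, Huang and Kim~\cite{BHK} prove convergence for a different model, which is discrete in time, has no memory and has nondegenerate noise.

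Our ingredients have precedents.
Controlling the gap between the weighted and the ordinary mean by centered moments is an idea from the work on uniform-in-time propagation of chaos by Gerber, Hoffmann, Kim and Vaes~\cite{GHKV} and by Ha, Hoffmann and Kim~\cite{HHK}.
The latter is the closest to ours in technique.
It uses centered and shifted variables for the dynamics without memory, for bounded Lipschitz objectives and under parameter conditions that involve $\exp(\alpha(\sup\TE-\Emin))$.
The variable $X+(m/\gamma)V$ is classical for Langevin dynamics, see for instance~\cite{EGZ}.
That exponential contraction limits the total displacement, which in turn sustains the contraction, is familiar from flocking~\cite{HL}.
The gradient inequality in Lemma~\ref{lem:Lipschitz} is standard in smooth optimization~\cite{Nesterov}.

\subsection{Organization}
Section~\ref{sec:criterion} contains the part of the argument common to both models.
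Section~\ref{sec:without} treats PSO without memory.
Section~\ref{sec:with} proves the main theorem and can be read directly after Section~\ref{sec:criterion}.
We close with Section~\ref{sec:conclusions}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Criterion for Consensus Formation}\label{sec:criterion}

\noindent
We write $|\cdot|$ for the Euclidean norm, and $\langle\xi,\zeta\rangle=\EE[\xi\cdot\zeta]$ and $\norm{\xi}^2=\EE|\xi|^2$ for random vectors.
The following conditions keep their labels from~\cite{HQR}.
Conditions A2 and A3 of that paper serve to construct solutions and are not needed here.

\begin{assum}
The objective satisfies A1 and A4 below. Condition A5 is assumed only where stated.
\begin{itemize}
\item[A1] The infimum $\Emin$ of $\TE$ is attained.
\item[A4] $\TE\in\mathcal{C}^2(\RR^d)$, and the operator norm of $\nabla^2\TE$ is bounded by a constant $C_\TE>0$.
\item[A5] There are $\eta,\nu>0$ such that every $x\in\RR^d$ lies within distance $(\TE(x)-\Emin)^\nu/\eta$ of a global minimizer.
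\end{itemize}
\end{assum}

By a solution we mean a continuous adapted process on $[0,\infty)$ that satisfies the equations and has second moments bounded on bounded time intervals.
This includes the solutions considered in~\cite{HQR}, which have locally bounded fourth moments.
For a solution, $Z_t$ is positive and continuous, so $c_t$ is locally bounded.
The process, and with it the coefficients of~\eqref{eq:PSO}, are then continuous in mean square.
Thus first and second moments are $\mathcal{C}^1$ in time and may be computed by It\^o's formula.

\subsection{Lipschitz Continuity of the Weight and its Consequences}
Although $\TE$ may grow quadratically, its gradient is large only where $\omega$ is small.

\begin{lem}\label{lem:Lipschitz}
The weight $\omega$ is Lipschitz on $\RR^d$ with constant $\Lambda:=\sqrt{\alpha C_\TE/2}$.
\end{lem}

\begin{proof}
By Taylor's formula, $\Emin\leq\TE\big(x-\nabla\TE(x)/C_\TE\big)\leq\TE(x)-|\nabla\TE(x)|^2/(2C_\TE)$.
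With $h=2\alpha(\TE(x)-\Emin)$ this gives $|\nabla\omega(x)|^2=\alpha^2|\nabla\TE(x)|^2e^{-h}\leq\alpha C_\TE\,he^{-h}\leq\alpha C_\TE/2$.
\end{proof}

In the next lemma, $u_t$ plays the role of the center of the swarm and $R_t$ that of its radius.

\begin{lem}\label{lem:criterion}
Let $(Y_t)_{t\geq0}$ be continuous in mean square, with $c_t$ and $Z_t$ as in~\eqref{eq:consensus}.
Let $u_t\in\RR^d$ and $R_t\geq\norm{Y_t-u_t}$ be deterministic, with $u$ and $R^2$ of class $\mathcal{C}^1$.
Suppose that, for some $r>0$ and every $t\geq0$,
\begin{equation}\label{eq:criterion}
 |c_t-\EE Y_t|\leq\frac{R_t}{4}\qquad\Longrightarrow\qquad \frac{d}{dt}R_t^2\leq-rR_t^2\quad\text{and}\quad\Big|\frac{d}{dt}u_t\Big|\leq rR_t.
\end{equation}
If moreover
\begin{equation}\label{eq:small}
 8\Lambda R_0<Z_0,\qquad\text{that is,}\qquad \alpha C_\TE R_0^2<Z_0^2/32,
\end{equation}
then there is $\tx\in\RR^d$ such that, for all $t\geq0$,
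\begin{equation}\label{eq:rates}
 R_t\leq R_0e^{-rt/2},\qquad|u_t-\tx|\leq2R_0e^{-rt/2},\qquad|c_t-\tx|\leq4R_0e^{-rt/2},
\end{equation}
and
\begin{equation}\label{eq:value}
 \TE(\tx)-\Emin\leq\frac1\alpha\log\frac{2}{Z_0}.
\end{equation}
\end{lem}

\begin{proof}
Since $Y_t-\EE Y_t$ is centered and $\norm{Y_t-\EE Y_t}\leq\norm{Y_t-u_t}\leq R_t$,
\begin{equation}\label{eq:covariance}
 Z_t\,|c_t-\EE Y_t|=\big|\EE\big[(\omega(Y_t)-\omega(\EE Y_t))(Y_t-\EE Y_t)\big]\big|\leq\Lambda R_t^2.
\end{equation}
Let $T\in(0,\infty]$ be the first time at which $4\Lambda R_t=Z_t$.
Up to time $T$ the premise of~\eqref{eq:criterion} holds by~\eqref{eq:covariance}.
Hence, for finite $0\leq\tau\leq t\leq T$,
\begin{equation}\label{eq:Cauchy}
 R_t\leq R_0e^{-rt/2}\qquad\text{and}\qquad|u_t-u_\tau|\leq2R_0e^{-r\tau/2}.
\end{equation}
In particular $\norm{Y_t-Y_0}\leq R_t+|u_t-u_0|+R_0\leq4R_0$, and Lemma~\ref{lem:Lipschitz} and~\eqref{eq:small} give
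\[
 Z_t\geq Z_0-4\Lambda R_0>Z_0/2>4\Lambda R_t.
\]
This rules out $T<\infty$.
By~\eqref{eq:Cauchy}, $u_t$ has a limit $\tx$, and~\eqref{eq:rates} follows because $|c_t-u_t|\leq R_t/4+R_t$.
Finally $\norm{Y_t-\tx}\to0$, so $\omega(\tx)=\lim_{t\to\infty}Z_t\geq Z_0/2$, which is~\eqref{eq:value}.
\end{proof}

\begin{remark}\label{rem:Laplace}
For $\varepsilon>0$ let $p_\varepsilon=\PP(\TE(Y_0)\leq\Emin+\varepsilon/2)$.
Then $Z_0\geq p_\varepsilon e^{-\alpha\varepsilon/2}$, so~\eqref{eq:value} gives $\TE(\tx)-\Emin\leq\varepsilon$ whenever
\[
 \alpha>\alpha_{\mathrm L}:=\frac2\varepsilon\log\frac{2}{p_\varepsilon}\in(0,\infty].
\]
This is the Laplace principle in explicit form.
The threshold $\alpha_{\mathrm L}$ is finite if the support of the law of $Y_0$ contains a global minimizer.
\end{remark}

\subsection{Removing the Friction}
From now on we usually omit the time index, and we abbreviate
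\[
 a=\frac\gamma m,\qquad \ell_i=\frac{\lambda_i}{\gamma},\qquad s_i=\frac{\sigma_i}{\gamma},\qquad r=\frac43\ell_2.
\]
An agent subject to friction alone would come to rest at $U:=X+V/a$.
We set
\[
 u:=\EE U,\qquad P:=U-u,\qquad Q:=U-X=V/a,\qquad\Delta:=X-Y.
\]
In both models $dU=F\,dt+dM$, where
\[
 F=-\ell_1\Delta-\ell_2(X-c),\qquad dM=-s_1D(\Delta)\,dB^1-s_2D(X-c)\,dB^2.
\]
Therefore
\begin{equation}\label{eq:PQ}
 \frac{d}{dt}u=\EE F,\qquad dP=(F-\EE F)\,dt+dM,\qquad dQ=(F-aQ)\,dt+dM,
\end{equation}
and the expected quadratic variation of $M$ grows at the rate $s_1^2\norm{\Delta}^2+s_2^2\norm{X-c}^2$.
We have $X-c=P-Q+(u-c)$ and $X-\EE X+Q=P+\EE Q$.
As $P$ is orthogonal to constants, it follows that
\begin{equation}\label{eq:orth}
 \langle P,X-c\rangle=\norm{P}^2-\langle P,Q\rangle,\qquad\norm{X-\EE X+Q}^2=\norm{P}^2+|\EE Q|^2.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
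\section{Mean-Field Analysis without Memory Effects}\label{sec:without}

\noindent
In this section $Y=X$, so $\Delta=0$, and we drop the index from $\lambda_2,\sigma_2,\ell_2,s_2$.

\subsection{Contraction of the Swarm without Memory Effects}
We define the radius by
\[
 R^2:=2\big(\norm{P}^2+\norm{Q}^2\big),
\]
so that $\norm{X-u}=\norm{P-Q}\leq R$.

\begin{lem}\label{lem:decay}
If $8s^2+16\ell^2/a\leq\ell$, then~\eqref{eq:criterion} holds.
\end{lem}

\begin{proof}
Let $|c-\EE X|\leq R/4$ and put $q=\norm{Q}$.
Then $\norm{X-c}^2=\norm{X-\EE X}^2+|c-\EE X|^2\leq\frac{17}{16}R^2$, whence $|\frac{d}{dt}u|\leq\norm{F}\leq rR$.
By It\^o's formula, \eqref{eq:PQ}, \eqref{eq:orth} and $\norm{P}^2=R^2/2-q^2$,
\[
 \frac14\frac{d}{dt}R^2=\langle P+Q,F\rangle-aq^2+s^2\norm{X-c}^2
 \leq-\frac\ell2R^2+\Big(\frac73\ell Rq-(a-\ell)q^2\Big)+\frac{17}{16}s^2R^2.
\]
Since $a-\ell\geq15a/16$, maximizing over $q$ shows that the bracket is at most $2\ell^2R^2/a$.
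By hypothesis $2\ell^2/a+\frac{17}{16}s^2\leq\ell/6$, so the right-hand side is at most $-\ell R^2/3=-rR^2/4$.
\end{proof}

\subsection{Convergence to a Global Minimizer without Memory Effects}
The result of \cite[Theorem~2.5]{HQR} is phrased in terms of
\[
 \CH(t):=\Big(\frac{\gamma}{2m}\Big)^2|X_t-\EE X_t|^2+|V_t|^2+\frac{\gamma}{2m}(X_t-\EE X_t)\cdot V_t.
\]
Since $\CH/a^2=\frac14|X-\EE X+Q|^2+\frac34|Q|^2$, the second identity in~\eqref{eq:orth} gives
\begin{equation}\label{eq:equiv}
 a^2R^2/8\leq\EE\CH\leq a^2R^2/2.
\end{equation}

\begin{thm}\label{thm:without}
Assume A1 and A4, and let $(X,V)$ solve the dynamics without memory. Put
\[
 \mu:=\frac{\lambda\gamma}{2m^2}-\Big(\frac{2\lambda^2}{\gamma m}+\frac{\sigma^2}{m^2}\Big)\frac{4}{Z_0},\qquad
 \chi:=\frac23\,\frac{\min\{\gamma/m,\mu\}}{(\gamma/(2m))^2+1},
\]
and suppose that
\begin{itemize}
\item[P1] $\mu>0$,
\item[P2] $\displaystyle\frac{m\alpha}{2\gamma}\frac{\big(\EE[\omega(X_0)\nabla\TE(X_0)\cdot V_0]\big)_+}{Z_0}
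 +\frac{\alpha C_\TE}{\chi(\gamma/m-\chi)}\Big(1+\frac{8m\lambda}{\gamma^2}\Big)\frac{\EE\CH(0)}{Z_0^2}<\frac{3}{16}$.
\end{itemize}
Then $r=4\lambda/(3\gamma)\geq\chi$ and $\EE\CH(t)\leq4\,\EE\CH(0)e^{-rt}$.
Both $\EE X_t$ and $c_t$ converge to one point $\tx$, at the exponential rate $r/2$.
For every $\varepsilon>0$ we have $\TE(\tx)-\Emin\leq\varepsilon$ provided that
\[
 \alpha>\alpha_0:=\min\Big\{\frac1\varepsilon\log\frac{\gamma^2}{8m\lambda},\ \alpha_{\mathrm L}\Big\},
\]
and under A5 then also $|\tx-x^*|\leq\varepsilon^\nu/\eta$ for a global minimizer $x^*$.
\end{thm}

\begin{proof}
Condition P1 reads $0<2\mu/a^2=\ell-(8s^2+16\ell^2/a)/Z_0$.
As $Z_0\leq1$, Lemma~\ref{lem:decay} applies, and
\[
 0<\chi\leq\frac{8\mu}{3a^2}\leq\frac43\ell\Big(1-\frac{16\ell}{a}\Big)\leq\min\Big\{r,\frac{a}{48}\Big\}.
\]
Hence P2 and~\eqref{eq:equiv} give $\alpha C_\TE a^2R_0^2/8<\frac3{16}\chi aZ_0^2\leq a^2Z_0^2/256$, which is~\eqref{eq:small}.
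So Lemma~\ref{lem:criterion} applies.
The rates follow from~\eqref{eq:rates}, \eqref{eq:equiv} and $|\EE X-u|\leq R$.
The last claims follow from~\eqref{eq:value} with $Z_0>16\ell/a=16m\lambda/\gamma^2$, from Remark~\ref{rem:Laplace}, and from A5.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mean-Field Analysis with Memory Effects}\label{sec:with}

\noindent
We now consider the full system~\eqref{eq:PSO}. The memory adds one more distance to the radius.

\subsection{Contraction of the Swarm with Memory Effects}
Let $W:=U-Y=Q+\Delta$, so that $dW=(F-\kappa S\Delta)\,dt+dM$, and define
\[
 R^2:=2\big(\norm{P}^2+\norm{Q}^2+\norm{W}^2\big)=2\big(\norm{U-\EE U}^2+\norm{U-X}^2+\norm{U-Y}^2\big).
\]
We have $Y-u=P-W$, $\Delta=W-Q$ and $X-\EE Y=(P+\EE W)-Q$, where $\norm{P+\EE W}^2\leq\norm{P}^2+\norm{W}^2$.
The inequality $\norm{\xi-\zeta}^2\leq2\norm{\xi}^2+2\norm{\zeta}^2$ therefore yields
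\begin{equation}\label{eq:radius}
 \norm{Y-u}\leq R,\qquad\norm{\Delta}\leq R,\qquad\norm{X-\EE Y}\leq R.
\end{equation}

\begin{lem}\label{lem:decay_memory}
The implication~\eqref{eq:criterion} holds if
\begin{equation}\label{eq:parameters}
 \ell_1\leq\frac{\ell_2}{16},\qquad s_2^2\leq\frac{\ell_2}{72},\qquad a\geq216\,\ell_2,\qquad
 k:=\kappa\theta-\frac{8\kappa^2}{a}-\frac32s_1^2\geq7\ell_2.
\end{equation}
\end{lem}

\begin{proof}
Let $|c-\EE Y|\leq R/4$, and put $q=\norm{Q}$ and $\delta=\norm{\Delta}$.
By~\eqref{eq:radius} we have $\norm{X-c}\leq\frac54R$, whence
\[
 \Big|\frac{d}{dt}u\Big|\leq\norm{F}\leq\Big(\frac1{16}+\frac54\Big)\ell_2R\leq rR.
\]
The processes $P$, $Q$ and $W$ have the same martingale part, so It\^o's formula gives
\[
 \frac14\frac{d}{dt}R^2=\underbrace{\langle P+Q+W,F\rangle}_{T_1}
 +\underbrace{\tfrac32s_1^2\delta^2-aq^2-\kappa\langle Q+\Delta,S\Delta\rangle}_{T_2}
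 +\underbrace{\tfrac32s_2^2\norm{X-c}^2}_{T_3}.
\]
For $T_1$ we use~\eqref{eq:orth}, $\norm{W}\leq q+\delta$, and $\norm{P}^2=R^2/2-q^2-\norm{W}^2\geq R^2/2-3q^2-2\delta^2$:
\begin{align*}
 T_1&\leq-\ell_2\norm{P}^2+\ell_2Rq+\ell_1R\delta+\frac43\ell_2R\,(2q+\delta)\\
 &\leq\ell_2\Big(-\frac{R^2}{2}+3q^2+2\delta^2+\frac{11}{3}Rq+\frac75R\delta\Big).
\end{align*}
For $T_2$ we use~\eqref{eq:S} and $4\kappa q\delta\leq aq^2/2+8\kappa^2\delta^2/a$:
\[
 T_2\leq\frac32s_1^2\delta^2-aq^2-\kappa\theta\delta^2+4\kappa q\delta\leq-\frac a2q^2-k\delta^2\leq-\ell_2(108q^2+7\delta^2).
\]
Lastly, $T_3\leq\frac32\cdot\frac1{72}\cdot\frac{25}{16}\,\ell_2R^2\leq\ell_2R^2/30$.
Adding the three bounds and maximizing over $q$ and $\delta$, we find
\begin{align*}
 \frac{1}{4\ell_2}\frac{d}{dt}R^2&\leq-\frac{R^2}{2}+\frac{R^2}{30}+\Big(\frac{11}{3}Rq-105q^2\Big)+\Big(\frac75R\delta-5\delta^2\Big)\\
 &\leq\Big(-\frac12+\frac1{30}+\frac1{30}+\frac1{10}\Big)R^2=-\frac{R^2}{3}.\qedhere
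\end{align*}
\end{proof}

\subsection{Convergence to a Global Minimizer with Memory Effects}
The analysis of the dynamics is now complete.
It remains to express the outcome in the terms of \cite[Theorem~3.3]{HQR}, which uses the functional
\begin{align*}
 \CH(t):={}&\Big(\frac{\gamma}{2m}\Big)^2|X_t-\EE X_t|^2+\frac32|V_t|^2+\frac12\Big(\frac{3\lambda_1}{m}+\frac{\gamma^2}{m^2}\Big)|X_t-Y_t|^2\\
 &+\frac{\gamma}{2m}(X_t-\EE X_t)\cdot V_t+\frac\gamma m(X_t-Y_t)\cdot V_t.
\end{align*}
Substituting $V=aQ$ gives $\CH/a^2=\frac14|X-\EE X+Q|^2+\frac34|Q|^2+\frac12|W|^2+\frac{3\ell_1}{2a}|\Delta|^2$.
Under~\eqref{eq:parameters} we have $3\ell_1\leq a$, so~\eqref{eq:orth} and~\eqref{eq:radius} yield
\begin{equation}\label{eq:equiv_memory}
 a^2R^2/8\leq\EE\CH\leq a^2R^2.
\end{equation}

\begin{thm}\label{thm:main}
Assume A1 and A4, and let $(X,Y,V)$ solve~\eqref{eq:PSO}. With $b:=9\lambda_2^2/(\gamma m)+3\sigma_2^2/m^2$, put
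\begin{align*}
 \mu_1&:=\frac{(\lambda_1+2\lambda_2)\gamma}{4m^2}-\Big(b+\frac{3\lambda_1\gamma}{4m^2}\Big)\frac{12}{Z_0},\\
 \mu_2&:=\frac{(\lambda_1+\lambda_2)\gamma}{m^2}+\kappa\theta\Big(\frac{3\lambda_1}{m}+\frac{\gamma^2}{m^2}\Big)-\frac{8\kappa^2\gamma}{m}-\frac{\lambda_2^2\gamma}{2m^2\lambda_1}-\frac{3\sigma_1^2}{2m^2}-b-\Big(b+\frac{3\lambda_1\gamma}{4m^2}\Big)\frac{24}{Z_0},\\
 \chi&:=\frac25\,\frac{\min\{\gamma/(2m),\mu_1,\mu_2\}}{(\gamma/(2m))^2+1+3\lambda_1/m+2(\gamma/m)^2},
\end{align*}
and suppose that
\begin{itemize}
\item[P1] $\mu_1>0$,
\item[P2] $\mu_2>0$,
\item[P3] $\displaystyle\Big(\frac{\alpha\kappa m}{\lambda_1\chi}(C_\TE+2\alpha^2)+\frac{24C_\TE^2\kappa}{\alpha\chi^3}\Big)\frac{\EE\CH(0)}{Z_0}
 +\frac{6\kappa}{\alpha\chi}\frac{\EE|\nabla\TE(X_0)|^2}{Z_0}<\frac{3}{32}$.
\end{itemize}
Then $r=4\lambda_2/(3\gamma)\geq15\chi$ and $\EE\CH(t)\leq8\,\EE\CH(0)e^{-rt}$.
Both $\EE X_t$ and $c_t$ converge to one point $\tx$, at the exponential rate $r/2$.
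For every $\varepsilon>0$ we have $\TE(\tx)-\Emin\leq\varepsilon$ provided that
\[
 \alpha>\alpha_0:=\min\Big\{\frac1\varepsilon\log\frac{\lambda_2}{8\lambda_1},\ \alpha_{\mathrm L}\Big\},
\]
and under A5 then also $|\tx-x^*|\leq\varepsilon^\nu/\eta$ for a global minimizer $x^*$.
\end{thm}

\begin{remark}
Conditions P1--P3 are exactly those of~\cite{HQR}, where $c_t$ is denoted by $y_\alpha(\rho_{Y,t})$ and the rates asserted are $\chi$ and $\chi/2$.
(The proof there gives the prefactor $1$ in place of $8$, at the slower rate.)
The dependence of $\alpha_0$ is not specified in~\cite{HQR}.
It is obtained from the Laplace principle, which presupposes $p_\varepsilon>0$ and corresponds to our $\alpha_{\mathrm L}$.
Our other threshold is always finite and does not depend on the initial law.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check~\eqref{eq:parameters} and~\eqref{eq:small}.

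\noindent\textit{Step 1: the parameters.}
Since $Z_0\leq1$, condition P1 gives
\begin{equation}\label{eq:P1}
 0<\frac{2\mu_1}{a^2}\leq\ell_2-\frac{1}{Z_0}\Big(16\ell_1+72s_2^2+\frac{216\ell_2^2}{a}\Big).
\end{equation}
This contains the first three inequalities of~\eqref{eq:parameters}.
It also shows that $\chi\leq\frac25\mu_1/(\frac94a^2)\leq\frac{4}{45}\ell_2=r/15$.
In P2 we discard the terms with $b$ and use $Z_0\leq1$, $\theta\leq2$ and $\ell_2^2/(2\ell_1)\geq8\ell_2$ to get
\[
 0<\frac{\mu_2}{a^2}\leq k-7\ell_2+\ell_1\Big(\frac{6\kappa}{a}-17\Big).
\]
If $\kappa\geq a$, then $k\leq-6\kappa$, and the right-hand side is negative because $\ell_1\leq a$.
So $\kappa<a$, the last term is negative, and $k>7\ell_2$.
Thus~\eqref{eq:parameters} holds. In particular $0<\chi\leq\ell_2\leq\kappa$.

\noindent\textit{Step 2: the initial datum.}
We have $m/\lambda_1=1/(a\ell_1)\geq1/a^2$.
By the inequality of arithmetic and geometric means, the coefficient of $\EE\CH(0)/Z_0$ in P3 is therefore at least
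\[
 \frac{2\alpha^3\kappa}{a^2\chi}+\frac{24C_\TE^2\kappa}{\alpha\chi^3}\geq\frac{12\alpha C_\TE\kappa}{a\chi^2}\geq\frac{12\alpha C_\TE}{a\ell_2}.
\]
Hence P3 and~\eqref{eq:equiv_memory} give $\alpha C_\TE R_0^2<Z_0\ell_2/(16a)$.
As $\ell_2/a<Z_0/216$ by~\eqref{eq:P1}, this implies~\eqref{eq:small}.

\noindent\textit{Step 3: conclusion.}
By~\eqref{eq:radius} and Lemma~\ref{lem:decay_memory}, we may apply Lemma~\ref{lem:criterion}.
The rates follow from~\eqref{eq:rates}, \eqref{eq:equiv_memory} and $|\EE X-u|=|\EE Q|\leq R$.
By~\eqref{eq:P1} we have $2/Z_0<\lambda_2/(8\lambda_1)$, so~\eqref{eq:value} and Remark~\ref{rem:Laplace} give $\TE(\tx)-\Emin\leq\varepsilon$ for $\alpha>\alpha_0$.
The bound on $|\tx-x^*|$ is then A5 at the point $\tx$.
\end{proof}

\begin{remark}\label{rem:more}
The conclusions~\eqref{eq:rates} and~\eqref{eq:value} require only~\eqref{eq:parameters} and $8\Lambda R_0<Z_0$.
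The former does not involve $\alpha$, $\TE$ or the initial law.
In the latter, $\Lambda$ may be any Lipschitz constant of $\omega$.
For instance, A4 can be replaced by $L$-Lipschitz continuity of a nonsmooth $\TE$, with $\Lambda=\alpha L$.
Note also that $r$ does not depend on $m$, whereas $\chi\leq4m/(45\gamma)$ vanishes as $m\to0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

\noindent
Both mean-field convergence theorems of~\cite{HQR} follow from the Lipschitz continuity of the Gibbs weight, one continuation argument and one energy estimate for each model.
We have not revisited the well-posedness and finite-particle estimates of that paper, which are separate results.

The proof also shows what well-preparation amounts to.
By~\eqref{eq:small}, it forces the variance of $Y_0$ below $1/(32\alpha C_\TE)$, so the initial law has to concentrate as $\alpha$ grows.
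In this regime PSO is a small perturbation of the dynamics driven by the ordinary mean, in agreement with the observation of~\cite{HKT} that the theorem is local in nature.
Widely spread initial data lie outside the hypotheses of the theorem and would call for other ideas, such as those developed for CBO in~\cite{FKR}.

\end{document}
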